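\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\Rbb{\mathbb{R}}
\def\Fcal{\mathcal{F}}
\def\Gcal{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Necessary and sufficient conditions for rates of\\
weak approximation of Schr\"odinger-F\"ollmer diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the polynomial convergence rates below first order for the Euler-Maruyama
approximation of Schr\"odinger-F\"ollmer diffusions. For any target distribution with finite
mean and any $0<\alpha<2$, the total variation error after $n$ steps is $O(n^{-\alpha/2})$
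if and only if the target has a density in the Besov space $B^\alpha_{1,\infty}$ and its mass
outside the ball of radius $R$ is $O(R^{-\alpha})$. The density may vanish, jump or be
unbounded, and its Fisher information and variance may be infinite.
\end{abstract}

\section{Introduction}

The subject of this paper is the time discretization of the stochastic differential equation
\begin{equation}\label{SFD}
 dX_t=\nabla\log H(t,X_t)\,dt+dB_t,\quad 0\le t\le T,\quad X_0=0,
\end{equation}
driven by a $d$-dimensional Brownian motion $B$. The function $H$ is built from a probability
measure $\mu$ on $\Rbb^d$ by
\[
 H(t,x)=\int_{\Rbb^d}\frac{G_{T-t}(z-x)}{G_T(z)}\,\mu(dz),\quad 0<t<T,
\]
where $G_a$ is the density of $N(0,aI)$. When $\mu$ has a density $\rho$, we write
$\varphi=\rho/G_T$.

A Brownian bridge from the origin to a random endpoint with law $\mu$ solves \eqref{SFD}
weakly. It is called the \emph{Schr\"odinger-F\"ollmer diffusion}. It goes back to
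Schr\"odinger \cite{schr}, and F\"ollmer \cite{fol} showed that it minimizes the entropy
relative to Wiener measure among processes with terminal law $\mu$, whenever this entropy is
finite. See L\'eonard \cite{leo} for a survey.

Since $X_T$ has law $\mu$, the Euler-Maruyama scheme for \eqref{SFD} is a sampler for $\mu$.
Huang et al.~\cite{hua} analysed it for Lipschitz drifts. Endo and Nakano \cite{EN} proved
convergence in total variation, without a rate, when $\log\varphi$ is Lipschitz. Two rates
have been obtained since. Kaneko and Nakano \cite{KN} bound the error after $n$ steps by
$O(n^{-1/2})$ for positive densities with finite relative Fisher information and an
exponential moment, and they treat vanishing densities by mixing $\mu$ with a Gaussian. Wang
and Zhang \cite{WZ} obtain $O(n^{-1}\log n)$ when $\varphi$ is bounded away from zero and has
bounded derivatives of orders one to four.

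The scheme is also a denoising diffusion sampler, as explained by Koike \cite{koi}. In that
setting, entropy bounds corresponding to the rate $n^{-1/2}$ appear in \cite{CDG,koi,RP}. Li
and Yan \cite{LY} prove an almost first order bound under a first moment condition, but on a
nonuniform grid and for the distance to a smoothed target. Jiao et al.~\cite{JZL} refine this
analysis and give a lower bound for Gaussian targets.

The conditions in these works are sufficient ones. Our aim is to identify exactly the targets
for which a given rate holds. Let $\nu_n$ be the law of the output after $n$ uniform steps and
$\delta$ the total variation distance. For every $\mu$ with finite mean and every
$0<\alpha<2$, we prove that
\begin{equation}\label{iff}
 \delta(\nu_n,\mu)=O(n^{-\alpha/2})
 \quad\Longleftrightarrow\quad
 \rho\in B^\alpha_{1,\infty}(\Rbb^d)\ \text{ and }\ \mu(|z|\ge R)=O(R^{-\alpha}),
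\end{equation}
where the right-hand side includes the existence of $\rho$. The scheme uses the exact drift,
with no regularization and no early stopping. To our knowledge, both implications are new.

\section{Main results}

Throughout, $\mu$ is a Borel probability measure on $\Rbb^d$ with $\int|z|\,\mu(dz)<\infty$.
This assumption gives a meaning to the drift at the starting point. We put $b=\nabla\log H$
for $0<t<T$ and $b(0,0)=T^{-1}\int z\,\mu(dz)$. With $h=T/n$, $t_k=kh$ and independent
standard normal vectors $Z_k$ on a probability space $(\Omega,\Fcal,\Pbb)$, the scheme is
\begin{equation}\label{scheme}
 Y_0=0,\qquad Y_{k+1}=Y_k+b(t_k,Y_k)h+\sqrt h\,Z_{k+1},\quad 0\le k<n.
\end{equation}
Let $\nu_n$ be the law of $Y_n$, and set
\[
 \delta(\nu,\nu')=\sup_{E}|\nu(E)-\nu'(E)|,\qquad \rho_a=\mu*G_a,\qquad
 \omega(a)=\delta(\rho_a,\mu).
\]
We identify densities with measures. For $0<\alpha<2$, consider the following conditions.
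\begin{enumerate}
\item[(B1)] $\mu$ has a density $\rho\in B^\alpha_{1,\infty}(\Rbb^d)$. That is, for some $C$,
\[
 \int_{\Rbb^d}|\rho(x+z)+\rho(x-z)-2\rho(x)|\,dx\le C|z|^\alpha,\quad z\in\Rbb^d.
\]
\item[(B2)] $\mu(|z|\ge R)=O(R^{-\alpha})$ as $R\to\infty$.
\end{enumerate}
By Markov's inequality, (B2) is automatic for $\alpha\le1$. We begin with sufficiency.

\begin{thm}\label{thm:1}
Let $0<\alpha<2$. Under {\rm(B1)} and {\rm(B2)}, we have $\delta(\nu_n,\mu)=O(n^{-\alpha/2})$.
\end{thm}

\begin{rem}
Every density of bounded variation satisfies (B1) with $\alpha=1$. This covers the targets in
both theorems of \cite{EN}. Indeed, $\log(1+2\varphi)$ is Lipschitz there, so $\rho\in W^{1,1}$
and $\mu$ has all moments. It also covers the targets in \cite[Theorems 1.1 and 1.4]{KN}. For
the targets in the second theorem of \cite{EN}, \cite[Proposition 3.2]{KN} gives
$O(n^{-1/3})$ after regularization, whereas Theorem \ref{thm:1} gives $O(n^{-1/2})$ without it.
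\end{rem}

\begin{rem}
We do not characterize the endpoint $\alpha=2$, but \eqref{Fisher} and \eqref{general} below
still apply there. Suppose that $\mu$ has finite variance and that the second derivatives of
$\rho$ are finite measures. In the notation of the proof, $\Psi(h)=O(h)$, $\omega(a)=O(a)$ and
$S$ is bounded, whence $\delta(\nu_n,\mu)=O(n^{-1}\log^2n)$. This includes the triangular
kernel mixtures of \cite{EN}, for which \cite{KN} obtains $O((\log n/n)^{1/2})$. If in
addition the Fisher information is finite, then $\Lambda$ is bounded and the error is
$O(n^{-1}\log n)$. This is the order in \cite{WZ}, under weaker assumptions. Unlike
\cite{KN,WZ}, we do not track the dependence on $d$.
\end{rem}

\begin{rem}
As in \cite{EN,KN}, we start from Girsanov's formula. We then use the logarithm of the density
linearly, as in the variational bound for diffusion models \cite{HJA}, and expand it with the
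Kolmogorov equation, as in classical weak error analysis \cite{BT}. One-sided comparison of
densities is also central to \cite{LY}. Inequality \eqref{descent} is the ascent property of
the mean shift iteration \cite{CM}. For the fourth moment inequality in Step (ii), compare
\cite{LV,bob}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Step (i). Replacing $Y_k$ by $Y_k/\sqrt T$, we assume $T=1$ for the rest of the paper. We also
take $n\ge4$. For matrices, $|\cdot|$ is the Hilbert-Schmidt norm. Steps (i)--(v) use neither
(B1) nor (B2), and their constants $C$ depend only on $d$.

For $0<t<1$ and $x\in\Rbb^d$, write $a=(1-t)/t$ and $y=x/t$. Define the probability measure
\begin{equation}\label{post}
 \pi_{t,x}(dz)\ \propto\ \exp\Big(\frac{x\cdot z-t|z|^2/2}{1-t}\Big)\mu(dz)
 \ \propto\ G_a(y-z)\,\mu(dz).
\end{equation}
Its mean is $m_a(y)=y+a\nabla\log\rho_a(y)$ and its covariance is $a\nabla m_a(y)$. In
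particular $\nabla m_a\succeq0$. Direct differentiation gives
\begin{equation}\label{drift}
 b(t,x)=\frac{m_a(y)-x}{1-t}=y+\frac{m_a(y)-y}{1-t},\qquad
 \nabla b(t,x)=\frac It+\frac{\nabla^2\log\rho_a(y)}{t^2}.
\end{equation}
The function $\Phi_a(y)=-a\log\int e^{-|y-z|^2/(2a)}\mu(dz)$ is nonnegative, and it is
nondecreasing in $a$ by Jensen's inequality. Since $\nabla\Phi_a(y)=y-m_a(y)$ and
$\nabla^2\Phi_a\preceq I$,
\begin{equation}\label{descent}
 0\le\Phi_a\big(y+\theta(m_a(y)-y)\big)\le\Phi_a(y)-\frac\theta2|m_a(y)-y|^2,
 \quad 0\le\theta\le1.
\end{equation}

Let $P$ be the law of $(t\xi+\beta_t)_{t\le1}$, where $\xi\sim\mu$ and $\beta$ is an
independent standard Brownian bridge. Write $E_P$ for its expectation, $X$ for the coordinate
process and $(\Fcal_t)$ for the augmented filtration. We use the following standard facts; see
\cite[Section 2]{koi} for a treatment without regularity assumptions on $\mu$. For $0<t<1$, the
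measure $P$ has density $H(t,X_t)$ with respect to Wiener measure on $\Fcal_t$, so all
martingales are continuous on $[0,t]$. The process $X$ is Markov, $X_t/t$ has density
$\rho_a$, and the law of $X_1$ given $\Fcal_t$ is $\pi_{t,X_t}$. The drift $u_t=b(t,X_t)$ is a
continuous martingale on $[0,1)$, and $B_t=X_t-\int_0^tu_r\,dr$ is a Brownian motion.

By It\^o's formula, $du_t=A_t\,dB_t$ with the symmetric matrix $A_t=\nabla b(t,X_t)$. Put
$\tau(t)=\lfloor nt\rfloor/n$ and
\begin{equation}\label{e}
 e_t=u_t-u_{\tau(t)}=\int_{\tau(t)}^tA_r\,dB_r.
\end{equation}
Let $Q$ be the law of the continuous interpolation of \eqref{scheme}, which has drift
$b(\tau(t),X_{\tau(t)})$. It is equivalent to Wiener measure, by the Cameron-Martin formula
applied on each step. Hence, for $t<1$,
\begin{equation}\label{gir}
 \frac{dQ}{dP}\Big|_{\Fcal_t}=\mathcal E_t:=
 \exp\Big(-\int_0^te_r\cdot dB_r-\frac12\int_0^t|e_r|^2dr\Big).
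\end{equation}

Step (ii). Define
\[
 S(a)=\int|\nabla^2\rho_a|,\quad J(a)=\int\frac{|\nabla\rho_a|^2}{\rho_a},\quad
 K(a)=\int|\nabla^2\log\rho_a|^2\rho_a,\quad \Lambda(a)=\int|\nabla^2\log\rho_a|\,\rho_a.
\]
We show that $\omega$ controls all four quantities:
\begin{equation}\label{Fisher}
 S(a)\le C\sum_{j\ge0}\frac{\omega(2^ja)}{2^ja},\qquad K(2a)\le\frac{CS(a)}a,\qquad
 J(a)=\int_a^\infty K(r)\,dr,\qquad \Lambda\le S+J.
\end{equation}
If $Z$ is standard normal and independent of $\xi$, then $a^{k/2}\nabla^k\rho_a/\rho_a$
evaluated at $\xi+\sqrt aZ$ is a conditional expectation of a polynomial in $Z$. It therefore
has moments of all orders, uniformly in $a$. This justifies the integrations by parts below and
gives $S(a)+J(a)\le C/a$.

From $\rho_a-\rho_{2a}=G_a*(\mu-\rho_a)$ we get $S(a)\le S(2a)+C\omega(a)/a$, and iteration
gives the first assertion. The third follows from the classical identity $J'=-K$ along the heat
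flow (see \cite{vil}). The fourth follows from
\begin{equation}\label{hess}
 \nabla^2\log q=\nabla^2q/q-(\nabla q/q)^{\otimes2}.
\end{equation}

For the second assertion, let $q=\rho_{2a}$ and
$D(x,z)=\frac12(\rho_a(x+z)+\rho_a(x-z))-q(x)$. The kernel $\nabla^2G_a$ is even and has
integral zero, so $\nabla^2q(x)=\int D(x,z)\nabla^2G_a(z)\,dz$. The positivity of $\rho_a$ and
Taylor's formula give, respectively,
\[
 \int|D(x,z)|G_a(z)\,dz\le2q(x),\qquad \int|D(x,z)|\,dx\le\tfrac12(|z|^2+ad)S(a).
\]
By the Cauchy-Schwarz inequality,
\[
 \int\frac{|\nabla^2q|^2}q\le\frac C{a^2}\iint|D(x,z)|\Big(1+\frac{|z|^2}a\Big)^2G_a(z)\,dz\,dx
 \le\frac{CS(a)}a.
\]
Moreover,
\[
 \int\frac{|\nabla q|^4}{q^3}=\frac12\int\frac{\operatorname{div}(|\nabla q|^2\nabla q)}{q^2}
 \le C\Big(\int\frac{|\nabla q|^4}{q^3}\Big)^{1/2}\Big(\int\frac{|\nabla^2q|^2}q\Big)^{1/2}.
\]
These two estimates and \eqref{hess} complete the proof of \eqref{Fisher}.

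Step (iii). We compare $P$ and $Q$ at time $t'=1-h$. Fix a Borel function
$g:\Rbb^d\to[0,1]$ and let $v(t,x)=E_P[g(X_{t'})\mid X_t=x]$. Below, $g$ is evaluated at
$X_{t'}$, and $v$ and its derivatives at $(t,X_t)$. Put $U_t=(X_{t'}-X_t)/(t'-t)$.
Differentiating the transition density $G_{t'-t}(z-x)H(t',z)/H(t,x)$ in $x$, we find for
$0<t<t'$ that
\begin{equation}\label{cum}
\begin{aligned}
 u_t&=E_P[U_t\mid\Fcal_t],& A_t&=\Cov(U_t\mid\Fcal_t)-I/(t'-t),\\
 \nabla v&=E_P[(g-v)U_t\mid\Fcal_t],\quad&
 \nabla^2v&=E_P[(g-v)(U_t-u_t)^{\otimes2}\mid\Fcal_t].
\end{aligned}
\end{equation}
As $|g-v|\le1$, both $|\nabla v|^2$ and $|\nabla^2v|$ are at most $\tr A_t+d/(t'-t)$, and
\begin{equation}\label{trace}
 |\tr(A_t\nabla^2v)|\le\tr\Big((A_t^2)^{1/2}\Big(A_t+\frac I{t'-t}\Big)\Big)
 \le|A_t|^2+\frac{\sqrt d\,|A_t|}{t'-t}.
\end{equation}

Since $\mu$ may have infinite variance, we localize. Let
\[
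 \zeta=\sup_{t\le1}|X_t|,\quad \Xi_t=E_P[\zeta\mid\Fcal_t],\quad \Xi=\sup_{t\le1/2}\Xi_t,\quad
 \Psi(h)=E_P[1\wedge h\Xi^2].
\]
We may assume $\Xi_0<h^{-1/2}$, since otherwise $\Psi(h)=1$ and our goal \eqref{penult} is
trivial. On the event $\Omega_1=\{\Xi\ge h^{-1/2}\}$, let $\sigma$ be the first time at which
$\Xi_t=h^{-1/2}$. Off $\Omega_1$, let $\sigma=t'$. Then $\sigma$ is a stopping time and
$P(\Omega_1)\le\Psi(h)$. Since $t'\ge3/4$, \eqref{cum} gives
\begin{equation}\label{loc}
 |u_t|\vee|\nabla v|\le8(\Xi\wedge h^{-1/2})\ \text{ for }t\le\sigma\wedge\tfrac12,
 \qquad\text{whence}\qquad hE_P\int_0^{\sigma\wedge1/2}|A_t|^2dt\le64\Psi(h).
\end{equation}

Put $N=\int_0^\sigma e_t\cdot dB_t$. By \eqref{e},
$E_PN^2\le hE_P\int_0^\sigma|A_t|^2dt<\infty$. We have the pointwise inequality
\[
 g\,(1-\mathcal E_{t'})\le-g\log\mathcal E_\sigma+(1+|N|)1_{\Omega_1}.
\]
Off $\Omega_1$ this follows from $1-r\le-\log r$, and on $\Omega_1$ from
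$-g\log\mathcal E_\sigma\ge-|N|$. The bounded martingale $v$ has differential
$\nabla v\cdot dB_t$ and terminal value $g$. Taking expectations, we therefore obtain
\begin{equation}\label{lin}
 E_Pg-E_Qg\le E_P\int_0^\sigma\Gamma_t\,dt+\frac32\Psi(h)+\frac12E_PN^2,
 \qquad \Gamma_t:=e_t\cdot\nabla v+\frac12v|e_t|^2.
\end{equation}

Step (iv). Differentiating the equation $\partial_tv+b\cdot\nabla v+\frac12\Delta v=0$ gives
$d(\nabla v)=-A_t\nabla v\,dt+\nabla^2v\,dB_t$. Between grid points, the drifts of the two
terms of $\Gamma_t$ are thus
\[
 -e_t\cdot A_t\nabla v+\tr(A_t\nabla^2v)\qquad\text{and}\qquad
 e_t\cdot A_t\nabla v+\tfrac12v|A_t|^2,
\]
and the terms containing $e_t$ cancel. Let $\ell(t)=\tau(t)+h-t$. The process
$\ell(t)\Gamma_t$ is continuous on $(0,t')$ and vanishes at the grid points. It\^o's formula
yields
\begin{equation}\label{ito}
 E_P\int_0^\sigma\Gamma_t\,dt
 =E_P\int_0^\sigma\ell(t)\Big(\tr(A_t\nabla^2v)+\frac12v|A_t|^2\Big)dt
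 -E_P[\ell(\sigma)\Gamma_\sigma1_{\Omega_1}].
\end{equation}

To justify this, first apply the formula between $\varepsilon\wedge\sigma$ and
$(t'-\varepsilon)\wedge\sigma$. By \eqref{drift} and Step (ii), all moments of $A_t$ are
bounded on $[\varepsilon,t']$. The same holds for $\nabla v$ and $\nabla^2v$ on
$[\varepsilon,t'-\varepsilon]$. By \eqref{loc} and the Burkholder-Davis-Gundy inequality, it
also holds for $e_{t\wedge\sigma}$ on $[0,t']$. So the stochastic integrals have mean zero. As
$\varepsilon\to0$, the boundary term at $\varepsilon\wedge\sigma$ tends to zero boundedly, by
\eqref{loc}. Off $\Omega_1$, the boundary term at $t'-\varepsilon$ is $O(\varepsilon^{1/2})$
in $L^1$, because there $\ell=\varepsilon$ and $E_P|\nabla v|^2=O(1/\varepsilon)$. The time
integrals converge by dominated convergence, using \eqref{trace} and the inequality
$\ell(t)/(t'-t)\le2h/(1-t)$.

On $\Omega_1$ we have $|\ell(\sigma)\Gamma_\sigma|\le C$ by \eqref{loc}. Hence \eqref{trace},
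\eqref{lin} and \eqref{ito} give
\[
 E_Pg-E_Qg\le C\Psi(h)+ChE_P\int_0^\sigma\Big(|A_t|^2+\frac{|A_t|}{1-t}\Big)dt.
\]
We use \eqref{loc} on $[0,1/2]$ and \eqref{drift} on $[1/2,t']$, and take the supremum over
$g$. With $\mathcal L$ denoting the law, this gives
\begin{equation}\label{penult}
 \delta\big(\mathcal L(Y_{n-1}/t'),\rho_{h'}\big)
 \le C\Psi(h)+Ch\int_h^1\Big(K(a)+\frac{1+\Lambda(a)}a\Big)da,\qquad h':=\frac h{1-h}.
\end{equation}

Step (v). By \eqref{drift}, the last step is $Y_n=m_{h'}(Y_{n-1}/t')+\sqrt hZ_n$. Thus
\begin{equation}\label{conv}
 \nu_n=\lambda_n*G_h,\qquad \lambda_n:=\mathcal L\big(m_{h'}(Y_{n-1}/t')\big).
\end{equation}
Since $\nabla m_a\succeq0$ everywhere, $m_a$ is injective on the open set
$\{\det\nabla m_a>0\}$, and $\det\nabla m_a\ge1-\sqrt d\,a|\nabla^2\log\rho_a|$. Also
$\rho_a(m_a(y))\ge\rho_a(y)$, by \eqref{descent} with $\theta=1$. For $0\le g\le1$, a change of
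variables now gives
\[
 \int g\rho_a\ge\int g(m_a)\rho_a(m_a)\det\nabla m_a\ge\int g(m_a)\rho_a-\sqrt d\,a\Lambda(a).
\]
So the image of $\rho_a$ under $m_a$ is within distance $\sqrt d\,a\Lambda(a)$ of $\rho_a$.
Together with \eqref{penult}, this proves
\begin{equation}\label{general}
\begin{aligned}
 \delta(\lambda_n,\mu)&\le C\Psi(h)+Ch\int_h^1\Big(K(a)+\frac{1+\Lambda(a)}a\Big)da
 +Ch\Lambda(h')+\omega(h'),\\
 \delta(\nu_n,\mu)&\le\delta(\lambda_n,\mu)+\omega(h).
\end{aligned}
\end{equation}

Step (vi). Assume (B2). Constants may now depend on $\mu$ and $\alpha$. By Doob's maximal
inequality, $P(\Xi\ge r)\le2r^{-1}E_P[\zeta1_{\{\zeta>r/2\}}]$. As $r\to\infty$ this is
$O(r^{-\alpha})$. For $\alpha\le1$ the reason is that $E_P\zeta<\infty$. For $\alpha>1$ we use
(B2) and the fact that $\zeta-|X_1|$ has Gaussian tails. Hence $\Psi(h)\le Ch^{\alpha/2}$.

For $r>0$, define the finite quantity
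\[
 M(r)=1+\sup_{a\ge r}a^{-\alpha/2}\omega(a).
\]
Since $\alpha<2$, \eqref{Fisher} gives $S(a)\le CM(h/2)a^{\alpha/2-1}$ for $a\ge h/2$, and then
$aK(a)+\Lambda(a)\le CM(h/2)a^{\alpha/2-1}$ for $a\ge h$. Inserting this in \eqref{general}, we
find that (B2) alone implies
\begin{equation}\label{apriori}
 \delta(\lambda_n,\mu)+\delta(\nu_n,\mu)+hS(h)\le CM(h/2)\,h^{\alpha/2}.
\end{equation}
Finally, integrating the inequality in (B1) against $G_a(z)\,dz$ gives
$\omega(a)\le Ca^{\alpha/2}$. So $M$ is bounded, and the theorem follows.
\end{proof}

We now turn to necessity. The next result completes the proof of \eqref{iff}.

\begin{thm}\label{thm:2}
Let $0<\alpha<2$. If $\delta(\nu_n,\mu)=O(n^{-\alpha/2})$, then {\rm(B1)} and {\rm(B2)} hold.
If moreover $\liminf_{a\to0}a^{-\alpha/2}\omega(a)>0$, then
$\liminf_{n\to\infty}n^{\alpha/2}\delta(\nu_n,\mu)>0$.
\end{thm}

\begin{rem}
Let $\rho(x)\propto(1-|x|^2)^\gamma1_{\{|x|<1\}}$ with $-1<\gamma<1$. Then (B1) holds with
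$\alpha=1+\gamma$, as one sees by treating separately the points within distance $2|z|$ of the
unit sphere. For small $a$, the density $\rho_a$ has mass at least $ca^{(1+\gamma)/2}$ outside
the unit ball. The two theorems therefore give the exact order
\[
 \delta(\nu_n,\mu)\asymp n^{-(1+\gamma)/2}.
\]
For the regularized sampler, \cite[Theorem 1.4]{KN} gives $O(n^{-\gamma/(1+\gamma)})$ when
$1/2<\gamma<1$, and no bound when $\gamma\le1/2$.
\end{rem}

\begin{rem}
The tail condition reflects the fact that the scheme rarely reaches points far beyond distance
$\sqrt n$. This is quantified in \eqref{tail} below. For example, Student's distribution with
$\alpha\in(1,2)$ degrees of freedom has a smooth density, yet Theorem \ref{thm:1} and
\eqref{tail} give $0<\limsup_nn^{\alpha/2}\delta(\nu_n,\mu)<\infty$. Once (B2) is known, we
obtain (B1) by adapting Bernstein's method for inverse theorems of approximation theory
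\cite[Chapter 7]{DL}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Step (i). Put $\bar\mu(R)=\mu(|z|\ge R)$ and $\Theta(R)=\int(1\wedge|z|^2/R^2)\,\mu(dz)$. The
main task is to prove the following claim, which holds for every $\mu$ with finite mean.
\emph{There is $C_0$, depending only on $d$, such that for every $\kappa\ge1$ and all
sufficiently large $R$, some integer $n\ge R^2/\kappa^2$ satisfies}
\begin{equation}\label{tail}
 \nu_n(|z|\ge R)\le\frac{C_0}\kappa\Theta(R)+C_0\frac{\log^4R}{R^2}.
\end{equation}

The claim implies (B2). Indeed, let $\eta(R)=\sup_{r\le R}r^\alpha\bar\mu(r)$. Then
\[
 \Theta(R)=2R^{-2}\int_0^Rr\bar\mu(r)\,dr\le\frac2{2-\alpha}R^{-\alpha}\eta(R).
\]
Fix $\kappa\ge1\vee4C_0/(2-\alpha)$. By \eqref{tail} and the assumed rate,
$R^\alpha\bar\mu(R)\le\eta(R)/2+C'$ for all $R$, with $C'$ independent of $R$. Hence
$\eta\le2C'$.

We prove the claim in the rest of this step and in Steps (ii)--(v). Constants $C$ there depend
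only on $d$, while $R$ is large depending on $d$, $\kappa$ and $\mu$. Put $L=\log R$ and
$n_0=\lceil R^2/\kappa^2\rceil$. Let $n_0\le n<2n_0$, so that $\kappa^2/3\le hR^2\le\kappa^2$.
The value of $n$ is chosen in Step (v). Let $t_*=k_*h$ be the first grid point not below
$50^2L/R^2$. Then $t_*\le51^2L/R^2$.

Suppose that $h\le t\le t_*$ and $|x|\le3\sqrt{tL}$. Then $|x|\le153L/R$ and
$x\cdot z-t|z|^2/2\le9L/2$. Since $x$ and $tL$ tend to zero uniformly as $R\to\infty$, the
normalizing integral of the first expression in \eqref{post} is at least $1-o(1)$, and
\begin{equation}\label{postbound}
 \pi_{t,x}(dz)\le2e^{x\cdot z-t|z|^2/2}\mu(dz).
\end{equation}
The exponent is at most $-t|z|^2/4$ when $|z|\ge4|x|/t$. This applies to $|z|\ge R^{3/2}$, and,
if $t=t_*$, to $|z|\ge R/4$. Therefore
\begin{equation}\label{posttail}
 \int_{|z|>R^{3/2}}|z|\,d\pi_{t,x}\le R^{-3},\qquad\text{and}\qquad
 \int_{|z|\ge R/4}|z|^4\,d\pi_{t,x}\le R^{-35}\ \text{ if }t=t_*.
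\end{equation}

We also need two standard inequalities for the relative entropy $D_{KL}$. For probability
measures $P_1,P_2$, a function $0\le F\le1$ and an event $E$,
\begin{gather}
 \int F\,dP_2\le2\int F\,dP_1+2D_{KL}(P_1\|P_2),\label{ent1}\\
 P_1(E)\log\frac1{P_2(E)}\le D_{KL}(P_1\|P_2)+\log2.\label{ent2}
\end{gather}
In terms of densities, the first follows from $p_2\le2p_1+2(\sqrt{p_1}-\sqrt{p_2})^2$ and
$\int(\sqrt{p_1}-\sqrt{p_2})^2\le D_{KL}(P_1\|P_2)$. The second follows from the data
processing inequality for $1_E$.

Step (ii). We start with the second half of the time interval. Put $a_k=(1-t_k)/t_k$,
$j=\lceil n/2\rceil$, $s=t_j\in[1/2,3/4]$, and
\[
 \Gcal=\{x:\ |x/s|\le R/2,\ \Phi_{a_j}(x/s)\le L^2\}.
\]
Condition on $Y_j=x\in\Gcal$. By \eqref{drift}, $y_k=Y_k/t_k$ satisfies
\[
 y_{k+1}=y_k+\theta_k(m_{a_k}(y_k)-y_k)+\frac{\sqrt h}{t_{k+1}}Z_{k+1},\qquad
 \theta_k=\frac h{t_{k+1}(1-t_k)}\le1.
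\]
We combine \eqref{descent}, $\nabla^2\Phi_a\preceq I$ and the monotonicity of $\Phi_a$ in $a$
to get $\Ebb\Phi_{a_{k+1}}(y_{k+1})\le\Ebb\Phi_{a_k}(y_k)+2dh$ for $j\le k\le n-2$. By
\eqref{descent} with $\theta=1$, it follows that $\Ebb|m_{a_k}(y_k)-y_k|^2\le2(L^2+d)$ for
$j\le k<n$. Since $\sum_{k=j}^{n-1}\theta_k\le CL$, we obtain $\Ebb|Y_n-y_j|^2\le CL^4$. Thus
\begin{equation}\label{late}
 \Pbb(|Y_n|\ge R\mid Y_j=x)\le CL^4R^{-2},\quad x\in\Gcal.
\end{equation}

Step (iii). Next we treat the interval $[t_*,s]$. Fix $x$ with $|x|\le3\sqrt{t_*L}$. Let $P_x$
and $Q_x$ be $P$ and $Q$ conditioned on $X_{t_*}=x$, considered from time $t_*$ on. Write $E_x$
for the expectation under $P_x$.

Under $P_x$, the process is a Brownian bridge from $x$ to $X_1\sim\pi_{t_*,x}$. In particular
$|X_s/s|\le|X_1|+2|x|+2|Z|$ for a standard normal vector $Z$, so
$P_x(|X_s/s|>R/2)\le2R^{-35}$ by \eqref{posttail}. The ratio of the densities of $X_s$ under
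$P_x$ and $P$ at a point $x'$ is
\[
 \frac{G_{s-t_*}(x'-x)}{G_s(x')H(t_*,x)}\le Ce^{|x|^2/(2t_*)}\le R^5,
\]
because $H(t_*,x)\ge1-o(1)$. Under $P$, the density of $X_s/s$ is
$(2\pi a_j)^{-d/2}e^{-\Phi_{a_j}/a_j}$, which is at most $e^{-L^2}$ where $\Phi_{a_j}>L^2$.
Consequently
\[
 P_x(X_s\notin\Gcal)\le2R^{-35}+CR^{d+5}e^{-L^2}\le R^{-30}.
\]

Since $u_s=E_x[X_1-X_s\mid\Fcal_s]/(1-s)$, we have
$E_x|u_s|^p\le C(1+\int|z|^pd\pi_{t_*,x})$ for $p=2,4$. Consider the continuous
$P_x$-martingale
\[
 \chi_t=E_x\big[(1+|u_s|^2)1_{\{X_s\notin\Gcal\}}\mid\Fcal_t\big],\quad t_*\le t\le s.
\]
The Cauchy-Schwarz inequality and \eqref{posttail} give $\chi_{t_*}\le R^{-10}$. On
$\{X_s\in\Gcal\}$ we have $|u_s|\le R$, by \eqref{drift} and \eqref{descent}. Hence
\begin{equation}\label{ubound}
 |u_t|^2\le E_x[|u_s|^2\mid\Fcal_t]\le R^2+\chi_t.
\end{equation}
For a stopping time $\sigma\in[t_*,s]$, consider the relative entropy of $P_x$ with respect to
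$Q_x$ on $\Fcal_s$, conditionally on $\Fcal_\sigma$. By \eqref{gir} and \eqref{e}, it equals
\begin{equation}\label{condKL}
 \frac12E_x\Big[\int_\sigma^s|e_t|^2dt\Bigm|\Fcal_\sigma\Big]
 \le\frac h2\big(|e_\sigma|^2+E_x[|u_s|^2\mid\Fcal_\sigma]\big).
\end{equation}

For $0\le i\le i_*:=\lfloor5\log_2R\rfloor$, let $\sigma_i$ be the first time in $[t_*,s]$ at
which $\chi_t=2^iR^{-5}$, with $\sigma_i=\infty$ if there is none. Then $X_s\notin\Gcal$ implies
$\sigma_{i_*}<\infty$. The maximal inequality gives $P_x(\sigma_0<\infty)\le R^{-5}$. So
\eqref{ent1} and \eqref{condKL} with $\sigma=t_*$ give
\[
 Q_x(\sigma_0<\infty)\le2R^{-5}+hE_x|u_s|^2
 \le C\kappa^2R^{-2}\Big(1+\int|z|^2d\pi_{t_*,x}\Big).
\]
Now let $i<i_*$ and work on $\{\sigma_i<\infty\}$. The maximal inequality gives
$P_x(\sigma_{i+1}=\infty\mid\Fcal_{\sigma_i})\ge1/2$. Since $\chi_t\le1$ up to time $\sigma_i$,
\eqref{ubound} shows that \eqref{condKL} with $\sigma=\sigma_i$ is at most $5\kappa^2$. By
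\eqref{ent2},
\[
 Q_x(\sigma_{i+1}=\infty\mid\Fcal_{\sigma_i})\ge c_\kappa:=\tfrac14e^{-10\kappa^2}.
\]
Therefore $Q_x(X_s\notin\Gcal)\le(1-c_\kappa)^{i_*}Q_x(\sigma_0<\infty)$. For large $R$ we have
$(1-c_\kappa)^{i_*}\le\kappa^{-3}$. With \eqref{late}, we conclude that
$F(x):=\Pbb(|Y_n|\ge R\mid Y_{k_*}=x)$ satisfies
\begin{equation}\label{middle}
 F(x)\le\frac C{\kappa R^2}\int|z|^2d\pi_{t_*,x}+\frac{CL^4}{R^2},\quad |x|\le3\sqrt{t_*L}.
\end{equation}

Step (iv). On $[0,t_*]$ we compare $Y$ with a chain that is not attracted by distant mass. Put
$r_0=R/1000$, $\tilde b(0,0)=b(0,0)$, and
\[
 \tilde b(t,x)=\frac1{1-t}\Big(\int_{|z|<r_0}z\,\pi_{t,x}(dz)-x\Big),\quad t>0.
\]
Define $\tilde Y$ by \eqref{scheme}, with drift $\tilde b$ and with the increments of a
Brownian motion $W$ as noise. Set
\[
 D_n=\sum_{k<k_*}\Ebb\big[1\wedge h|b-\tilde b|^2(t_k,\tilde Y_k)\big].
\]
Let $\hat Y$ be the chain that uses $b$ where $h|b-\tilde b|^2\le1$ and $\tilde b$ elsewhere.
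Let $E$ be the set of paths along which $h|b-\tilde b|^2>1$ at some step $k<k_*$. Up to step
$k_*$, the laws of $Y$ and $\hat Y$ agree off $E$. We apply \eqref{ent1} to the laws of
$\tilde Y$ and $\hat Y$ and to the function $F\vee1_E$, with $F$ evaluated at step $k_*$. The
chain rule for relative entropy gives
\begin{equation}\label{compare}
 \nu_n(|z|\ge R)=\Ebb F(Y_{k_*})\le2\Ebb F(\tilde Y_{k_*})+2D_n.
\end{equation}

Let $\Omega_0$ be the event that $|W_{t_k}|\le\frac52\sqrt{t_kL}$ for all $k\le k_*$. Since
$k_*\le CL$, we have $\Pbb(\Omega_0^c)\le R^{-3}$. On $\Omega_0$,
\[
 |\tilde Y_k-W_{t_k}|\le t_kR^{1/3}\quad\text{and}\quad|\tilde Y_k|\le3\sqrt{t_kL},
 \qquad 1\le k\le k_*.
\]
This follows by induction. The first bound holds for $k=1$, and it implies the second. The
second bound and \eqref{postbound} give
$|\tilde b(t_k,\tilde Y_k)|\le4R^{0.153}\int|z|\,d\mu+1\le R^{1/3}$, which gives the first
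bound at step $k+1$.

In particular $|(\tilde Y_k-W_{t_k})\cdot z|\le1$ for $|z|\le R^{3/2}$. So, on $\Omega_0$ and
for such $z$,
\begin{equation}\label{mart}
 \pi_{t_k,\tilde Y_k}(dz)\le6\,w_{t_k}(z)\,\mu(dz),\qquad w_t(z):=e^{W_t\cdot z-t|z|^2/2}.
\end{equation}
As $\Ebb w_t(z)=1$, the estimates \eqref{posttail}, \eqref{middle} and \eqref{mart} yield
\begin{equation}\label{EF}
 \Ebb F(\tilde Y_{k_*})\le\frac C\kappa\Theta(R)+\frac{CL^4}{R^2}.
\end{equation}
Put $\bar k=\lfloor2n_0\cdot51^2L/R^2\rfloor$, so that $k_*\le\bar k$. From \eqref{posttail}
and \eqref{mart} we also get
\begin{equation}\label{Dn}
 D_n\le C\sum_{k=1}^{\bar k}f(k/n)+R^{-2},
\end{equation}
where
\[
 f(t)=\Ebb[1\wedge V_t^2],\qquad V_t=\frac\kappa R\int_{|z|\ge r_0}|z|\,w_t(z)\,\mu(dz).
\]
Note that $f$ and $\bar k$ do not depend on $n$.

Step (v). We show that $V$ is large only for a short time, so that the sum in \eqref{Dn} is
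small for some $n$. Let $\lambda$ be a finite measure on $\{|z|\ge r\}$, and consider the
martingale $N_t=\int w_t\,d\lambda$. We claim that
\begin{equation}\label{occ}
 \int_0^\infty\Ebb[1\wedge N_t^2]\,dt\le CN_0/r^2.
\end{equation}
Put $\theta=32d/r^2$. Independently of the past, $|W_{t+\theta}-W_t|\le r\theta/4$ with
probability at least $1/2$, and then $N_{t+\theta}\le N_t/2$. For $\psi(x)=\log(1+x)$, the
difference $\psi(x)+\psi'(x)(x'-x)-\psi(x')$ is nonnegative, and it is at least
$(1\wedge x^2)/32$ when $0\le x'\le x/2$. Hence
\[
 \Ebb[1\wedge N_t^2]\le64\big(\Ebb\psi(N_t)-\Ebb\psi(N_{t+\theta})\big).
\]
The integral of the right-hand side over $t$ is at most $64\theta N_0$, which proves
\eqref{occ}.

For $i\ge0$, let $E_i=\{2^ir_0\le|z|<2^{i+1}r_0\}$, and let $N^i$ correspond to
$\lambda(dz)=2^{i+1}\kappa R^{-1}|z|1_{E_i}\mu(dz)$. Then
$V_t=\sum_i2^{-i-1}N_t^i\le\sup_iN_t^i$, and \eqref{occ} gives
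\[
 \int_0^\infty f(t)\,dt\le C\sum_{i\ge0}\frac{N^i_0}{4^ir_0^2}
 \le\frac{C\kappa}{R^2}\bar\mu(r_0)\le\frac{C\kappa}{R^2}\Theta(R).
\]
On $[0,\infty)$, the function $1\wedge x^2$ is the difference of the concave functions
$2(1\wedge x)$ and $2(1\wedge x)-(1\wedge x^2)$, which take values in $[0,2]$ and $[0,1]$. Since
$V$ is a martingale, $f$ has total variation at most $3$. Therefore
\begin{align*}
 \frac1{n_0}\sum_{n=n_0}^{2n_0-1}\sum_{k=1}^{\bar k}f(k/n)
 &\le\frac1{n_0}\sum_{k=1}^{\bar k}\Big(\int_{n_0}^{2n_0}f(k/r)\,dr+3\Big)
 \le\frac1{n_0}\int_0^\infty\frac{f(t)}{t^2}\sum_{1\le k\le2n_0t}k\;dt+\frac{3\bar k}{n_0}\\
 &\le4n_0\int_0^\infty f(t)\,dt+\frac{3\bar k}{n_0}
 \le\frac C\kappa\Theta(R)+\frac{CL}{R^2}.
\end{align*}
Choose $n$ for which the inner sum does not exceed this average. Then \eqref{compare},
\eqref{EF} and \eqref{Dn} give \eqref{tail}. This proves the claim, and hence (B2).

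Step (vi). It remains to prove (B1) and the lower bound. Constants may again depend on $\mu$
and $\alpha$. As (B2) holds, \eqref{apriori} is available for all $n\ge4$. By \eqref{conv},
$\Delta\nu_n=(\lambda_n-\mu)*\Delta G_h+\Delta\rho_h$, so
\[
 \|\Delta\nu_n\|_{L^1}\le Ch^{-1}\delta(\lambda_n,\mu)+CS(h)\le CM(h/2)h^{\alpha/2-1}.
\]
The heat equation gives $\delta(\nu_n*G_r,\nu_n)\le r\|\Delta\nu_n\|_{L^1}$. By the triangle
inequality, there is $C_1$ such that
\begin{equation}\label{bern}
 \omega(r)\le2\delta(\nu_n,\mu)+C_1rM(h/2)h^{\alpha/2-1},\quad r>0,\ n\ge4.
\end{equation}
Fix $\varepsilon\in(0,1/4]$ with $C_1(2\varepsilon)^{1-\alpha/2}\le1/2$. For
$r\le\varepsilon/4$, take $n=\lceil\varepsilon/r\rceil$, so that
$\varepsilon h\le r\le2\varepsilon h\le h/2$. Then \eqref{bern} and the assumed rate give
\[
 r^{-\alpha/2}\omega(r)\le C+\tfrac12M(r).
\]
After enlarging $C$, this holds for all $r>0$. Since $M$ is finite and nonincreasing, taking
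suprema gives $M(r)\le1+C+M(r)/2$. Hence $M$ is bounded.

It follows that $\omega(a)\le Ca^{\alpha/2}$ and, by \eqref{Fisher}, that
$S(a)\le Ca^{\alpha/2-1}$. In particular $\mu$ is a total variation limit of densities, so it
has a density $\rho$. With $a=|z|^2$,
\[
 \int|\rho(x+z)+\rho(x-z)-2\rho(x)|\,dx\le8\omega(a)+|z|^2S(a)\le C|z|^\alpha,
\]
which is (B1).

Finally, suppose that $\omega(a)\ge ca^{\alpha/2}$ for small $a$, with $c>0$. For any
$\varepsilon>0$ and all large $n$, \eqref{bern} with $r=\varepsilon h$ gives
$2\delta(\nu_n,\mu)\ge(c\varepsilon^{\alpha/2}-C\varepsilon)h^{\alpha/2}$. The coefficient is
positive for small $\varepsilon$, because $\alpha<2$.
\end{proof}

\end{document}
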